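# RESAMPLING FOR HIGH DIMENSIONAL LINEAR MODELS BY EXTRAPOLATION IN THE OVERLAP

Claude

*Autonomous unpublished manuscript*

We study resampling estimates of the variance of a statistic that need not be asymptotically linear. The statistic is recomputed on pairs of large subsamples, and the spread of the differences is extrapolated to disjoint samples. For every square integrable symmetric statistic of $m$ i.i.d. observations, a sample of size $m+K$ yields an estimate with relative bias at most $(e^{K^2/m}-1)^{-1/2}$. No method has uniformly vanishing relative bias unless $K/\sqrt m\to\infty$. With slowly changing tuning constants, a version of the procedure estimates the centered distribution consistently whenever the values of the statistic on overlapping samples are jointly asymptotically normal and the asymptotic variance is continuous in the sample size. We verify these conditions for linear contrasts of least squares estimates, and of smooth $M$-estimates with a strongly convex loss or a ridge penalty, when the dimension is proportional to the sample size. Here we assume bounded moments of all orders and an eigenvalue condition on the design. No form is assumed for the design distribution, and the model may be heteroscedastic and misspecified.

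*Key words and phrases.* Bootstrap, jackknife, linear models, dimension asymptotics, leverage points, Hoeffding decomposition.

## 1. Introduction.

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with $X_i\in\mathbf R^p$, and write

$$Y_i=X_i^T\beta+\varepsilon_i. \tag{1.1}$$

The dimension $p$ and the law $P$ of $Z_i$ may change with $n$. We want to estimate the distribution of a linear contrast $c^T\hat\beta$, where $\hat\beta$ is the least squares estimate or another $M$-estimate. The errors may be heteroscedastic, and $E(\varepsilon_i|X_i)$ need not vanish.

Mammen (1993) treated least squares with $p^{1+\delta}/n\to0$. Under his moment conditions, and apart from effects of bias, the bootstrap and the wild bootstrap are consistent as soon as the contrast is asymptotically normal. He left open what happens when growing dimension is combined with leverage points. If $p/n$ does not tend to zero, normality no longer suffices. Already for Gaussian designs the bootstrap overestimates the variance, and the jackknife does so by the factor $(1-p/n)^{-1}$ [El Karoui and Purdom (2018)]. The variance used by the wild bootstrap is also inconsistent [Cattaneo, Jansson and Newey (2018)]. The corrections found by El Karoui and Purdom depend on the law of the design, and they suggested that a universal resampling method may be hard to obtain.

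We give a method that uses no knowledge of the design, the loss function or the dimension. It applies to any symmetric statistic. Write $T(S)$ for the statistic computed from $(Z_i:i\in S)$, and $T_m$ for $T(\{1,\dots,m\})$. The symbol $E^*$ denotes expectation given the data.

OVERLAP EXTRAPOLATION. Choose $m$ with $1\le K=n-m\le m$. For $1\le j\le K$ draw $(S,S')$ uniformly from the pairs of $m$-subsets of $\{1,\dots,n\}$ with $|S\setminus S'|=j$, and put

$$\Delta_j=\big(T(S)-T(S')\big)/\sqrt2. \tag{1.2}$$

Compute the squared spread of $\Delta_j$ given the data for several $j$. The variance estimate is a fixed linear combination of these numbers. The weights are given in (2.1) and (3.1).

To explain the idea, let $v_r$ be the variance of the part of order $r$ in the Hoeffding (1948) decomposition of $T_m$. Then $\operatorname{var}T_m=v_1+\dots+v_m$ and

$$E\Delta_j^2=\sum_{r=1}^m v_r\big(1-e_j(r)\big),\qquad e_j(r)=\binom{m-r}{j}\Big/\binom mj. \tag{1.3}$$

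The variance is the value of this curve at $j=m$, which corresponds to two disjoint samples. We see only the piece $j\le K$. The jackknife continues the curve as a straight line and arrives at $\sum rv_r$ [Efron and Stein (1981)]. This is correct only if $v_1$ dominates, which typically fails when $p$ is proportional to $n$. However, the $v_r$ are nonnegative. For this reason a short initial piece of the curve determines its endpoint almost exactly, uniformly over all statistics.

There are three main results.

1. The variance of every square integrable symmetric statistic can be estimated with uniformly vanishing relative bias if and only if $K/\sqrt m\to\infty$ (Theorem 1).
2. A suitably tuned version of the estimate is consistent if the statistic is jointly asymptotically normal on overlapping samples, with an asymptotic variance that is continuous in the sample size (Theorem 2). No linear approximation is needed.
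3. Under moment and eigenvalue conditions, these assumptions hold for contrasts of smooth, strongly convex or ridge penalized $M$-estimates with $p=O(n)$ (Theorem 4). For least squares with regressors whose projections have bounded densities and moments, this covers the whole range $\limsup p/n<1$. The largest leverage may tend to one.

Unbiased variance estimates based on disjoint subsamples are available for $m\le n/2$; see Wang and Lindsay (2014) and Xu, Zhu and Shao (2024). Such subsamples change $p/n$ by a factor of at least two, and so they describe a different problem. The same objection applies to subsampling [Politis and Romano (1994)]. Extrapolation in the sample size [Bickel and Yahav (1988)] needs an expansion of known form. The theory of the delete-$d$ jackknife [Shao and Wu (1989)] assumes asymptotic linearity. Closest to Theorem 1 are the bias correction of Efron and Stein (1981) and the iterated jackknife of Houdré (1997), which give alternating bounds of Bonferroni type. We replace these by uniform polynomial approximations. That device, with its square root threshold, comes from approximate inclusion–exclusion and related work in complexity theory [Linial and Nisan (1990), Kahn, Linial and Samorodnitsky (1996), Buhrman, Cleve, de Wolf and Zalka (1999)].

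For $p$ proportional to $n$, consistent variance estimates are known in special models. Cattaneo, Jansson and Newey (2018), Kline, Saggio and Sølvsten (2020) and Jochmans (2022) use the algebra of least squares and an exactly or approximately correct linear model. Bellec (2025) treats $M$-estimates for Gaussian designs. Liang and Ma (2026) resample from a fitted diffusion model. Lei, Bickel and El Karoui (2018) prove asymptotic normality of strongly convex $M$-estimates in linear models with fixed design. Our proof of Theorem 4 uses leave-one-out arguments in the tradition of El Karoui, Bean, Bickel, Lim and Yu (2013).

Our results concern the centered distribution. They give confidence intervals for $c^T\beta$ when the estimate is correctly centered, for instance for least squares with $E(\varepsilon_i|X_i)=0$. We do not remove a bias caused by misspecification or by a penalty. For bias corrections see Chang, Kuchibhotla and Rinaldo (2023) and Chang and Kuchibhotla (2026). The guaranteed convergence is slow, and we make no claim about performance in small samples.

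Section 2 treats the bias and Section 3 treats consistency. The application to linear models is in Section 4. All proofs are in Section 5.

## 2. Bias of the variance estimate.

Put $\tau_d=\binom{2m}{m+d}\big/\binom{2m}{m}$ and

$$\hat V=\sum_{j=1}^K w_j\,E^*\Delta_j^2,\qquad w_j=\sum_{d=j}^K\frac{\tau_d-\tau_{d+1}}{1-\tau_{K+1}}\,(-1)^{d-j}\binom dj\binom{d+j}{j}. \tag{2.1}$$

The weights depend only on $m$ and $K$.

THEOREM 1. *Let $Z_1,\dots,Z_n$ be i.i.d. in an arbitrary space, with $n=m+K$ and $1\le K\le m$.*

(a) *For every symmetric statistic with $ET_m^2<\infty$,*

$$|E\hat V-\operatorname{var}T_m|\le\big(e^{K^2/m}-1\big)^{-1/2}\operatorname{var}T_m. \tag{2.2}$$

(b) *Let the $Z_i$ be Bernoulli variables with mean $x$, and let $T_m=Z_1\cdots Z_m$. For every real function $V$ of $Z_1,\dots,Z_n$,*

$$\sup_{0<x<1}\left|\frac{E_xV}{\operatorname{var}_xT_m}-1\right|\ge\frac14\,P\big(|W|\ge2K\big), \tag{2.3}$$

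*where $W+m$ is binomial with parameters $2m$ and $1/2$.*

*Hence, as $m\to\infty$, the relative bias can be made to vanish uniformly over all statistics and distributions if and only if $K/\sqrt m\to\infty$.*

Part (b) allows estimates that are tailored to the statistic. Part (a) needs no smoothness. It applies, for instance, to a contrast computed after model selection.

Small bias does not imply consistency, and no estimate is consistent for all statistics. Let $Z_i$ be $N(h/\sqrt n,1)$ and let $T_m$ be $m$ times the squared sample mean. Then $\operatorname{var}T_m=2+4h^2m/n$, whereas the laws of the sample for different fixed $h$ are mutually contiguous. In this example the limit law is not normal.

## 3. Consistency for asymptotically normal statistics.

The weights (2.1) can be very large, and regression estimates need not have moments. We therefore use only $k$ values of $j$, and we measure spread by a median.

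Let $s=K/m\le1/2$ and $\xi=e^{-s/k}$. With $\mathcal C_k$ the Chebyshev polynomial of degree $k$, define $q_0,\dots,q_k$ by

$$Q(y)=\frac{\mathcal C_k(2y/\xi-1)}{\mathcal C_k(2/\xi-1)}=\sum_{l=0}^kq_ly^l.$$

For $l=1,\dots,k$ put $j_l=\lceil m(1-\xi^l)\rceil$, so that $1\le j_l\le K$. Draw $B$ independent pairs of subsamples with $j=j_l$. Let $\hat m_l$ be a median of the $B$ values of $|\Delta_{j_l}|$. The estimate is

$$\hat\sigma^2=\Big(\sum_{l=1}^kq_l\,\hat g_l\Big)_+,\qquad \hat g_l=\big(\hat m_l/\Phi^{-1}(3/4)\big)^2. \tag{3.1}$$

It needs $2kB$ evaluations of the statistic.

Let $d_3$ be the distance between laws given by test functions whose partial derivatives of orders $0$ to $3$ are bounded by one. It metrizes weak convergence. The Kolmogorov distance is denoted by $d_\infty$. We use the following condition, with constants $\mu_m$, $\sigma_m$ and $\eta>0$.

> (3.2) For any four $m$-subsets $S_1,\dots,S_4$ of $\{1,\dots,n\}$, the law of $(T(S_a)-\mu_m)_{a\le4}$ is within $d_3$-distance $\eta$ of some centered normal law on $\mathbf R^4$ whose marginal variances equal $\sigma_m^2$.

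The correlations in (3.2) are unrestricted. Since $\hat\sigma$ is scale equivariant, the statistic may be multiplied by any norming constant, which need not be known.

THEOREM 2. *Let $Z_1,\dots,Z_n$ be i.i.d. and let $T$ be symmetric.*

(a) *Assume* (3.2) *with $\sigma_m\le C_0$, and put $\zeta=\eta^{1/2}+K^{-1/2}+B^{-1}$. With probability at least $1-Ck\zeta^{1/9}$,*

$$|\hat\sigma^2-\sigma_m^2|\le C\big(4^{-\sqrt{ks}}+10^k\zeta^{1/9}\big). \tag{3.3}$$

*The constant $C$ depends only on $C_0$.*

(b) *Let $\delta_0>0$ be fixed. Assume* (3.2) *for all $(1-\delta_0)n\le m\le n$, with $\sigma_m\le C_0$ and a common $\eta\to0$. Assume also that*

$$\sigma_m-\sigma_n\to0\quad\text{whenever } m/n\to1, \tag{3.4}$$

*and choose the tuning constants so that*

$$s\to0,\qquad ks\to\infty,\qquad k=o\big(\log\min(\eta^{-1},n,B)\big). \tag{3.5}$$

*Then $\hat\sigma^2-\sigma_n^2\to0$ in probability. If moreover $\liminf\sigma_n>0$, then*

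$$d_\infty\big(N(0,\hat\sigma^2),\mathscr L(T_n-\mu_n)\big)\to0\quad\text{in probability}, \tag{3.6}$$

*and $T_n\pm\Phi^{-1}(1-\alpha/2)\hat\sigma$ covers $\mu_n$ with probability tending to $1-\alpha$.*

Condition (3.5) holds for $B=n$ and $s\sim k^{-1/2}$ if $k\to\infty$ slowly enough. In Section 4 any $k=o(\log n)$ is slow enough. Condition (3.4) is used only to pass from $T_m$ to $T_n$. The interval is centered at the full sample statistic. Asymptotically it has the length that one would use if $\sigma_n$ were known.

We next give a criterion for (3.2) that involves only one sample. Let $E_i$ denote integration over $Z_i$, let $D_i=I-E_i$, and let $\|\cdot\|_q$ be the $L^q$ norm. For fixed $Z_3,\dots,Z_m$, regard $D_1D_2T_m$ as a kernel in $(Z_1,Z_2)$. Let $\rho$ be the norm of the corresponding integral operator on $L^2(P)$.

THEOREM 3. *If $T_m$ is symmetric and $ET_m^4<\infty$, then* (3.2) *holds with $\mu_m=ET_m$, $\sigma_m^2=\operatorname{var}T_m$ and*

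$$\eta=C\Big(m\|D_1T_m\|_3^3+m^{3/2}\|D_1T_m\|_4\|\rho\|_4+m^{3/2}\big\|E_1(D_1D_2T_m)^2\big\|_2\Big), \tag{3.7}$$

*where $C$ is an absolute constant.*

This is a discrete relative of the second order Poincaré inequalities of Chatterjee (2008, 2009). The operator norm plays the same role as in the theorems of Hall (1984) and de Jong (1987) on quadratic forms. In our application $D_1D_2T_m$ is of order $1/m$, which is too large for asymptotic linearity. But $\rho$ is smaller by a factor of nearly $\sqrt m$.

## 4. Linear contrasts when the dimension is proportional to the sample size.

Fix $\lambda\ge0$ and a loss function $\ell(y,t)$. Primes on $\ell$ denote derivatives in $t$. For a unit vector $c$ put

$$\hat\beta(S)=\operatorname*{arg\,min}_b\Big\{\sum_{i\in S}\ell(Y_i,X_i^Tb)+\frac{\lambda n}2\|b\|^2\Big\},\qquad T(S)=\sqrt n\,c^T\hat\beta(S). \tag{4.1}$$

Put $T(S)=0$ if there is no unique minimizer. Let $G_m=\sum_{i\le m}X_iX_i^T$. We assume $p=O(n)$ and the following conditions.

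> (4.2) There is a vector $\beta=\beta_n$, with $\beta=0$ if $\lambda>0$, such that for every $q$
> $$\sup_n\sup_{\|d\|=1}E|d^TX_1|^q<\infty,\qquad \sup_nE|\ell'(Y_1,X_1^T\beta)|^q<\infty.$$

> (4.3) The loss is five times continuously differentiable in $t$. Its derivatives of orders $2$ to $5$ are uniformly bounded, and $\ell''\ge a$ for a constant $a\ge0$.

> (4.4) There are $\delta_1,c_0>0$ such that for every $D$, uniformly in $(1-\delta_1)n\le m\le n$,
> $$P\big(aG_m+\lambda nI\succeq c_0(G_m+nI)\big)=1-O(n^{-D}).$$

THEOREM 4. *Assume $p=O(n)$ and* (4.2)–(4.4). *Compute $\hat\sigma$ with $s\to0$, $ks\to\infty$, $k=o(\log n)$ and $B\ge n$. Then there are constants $\mu_n$ and bounded constants $\sigma_n$ with the following properties.*

(a) *$d_3\big(\mathscr L(T_n-\mu_n),N(0,\sigma_n^2)\big)=O(n^{-1/2+\epsilon})$ for every $\epsilon>0$, and $\hat\sigma^2-\sigma_n^2\to0$ in probability. If $\liminf\sigma_n>0$, then* (3.6) *and the coverage statement of Theorem 2 hold.*

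*In* (b) *and* (c), *let $\lambda=0$ and $\ell(y,t)=\ell_0(y-t)$, and define $\varepsilon_i$ by* (1.1).

(b) *We have $\mu_n=\sqrt n\,c^T\beta$ for least squares if $E(\varepsilon_1|X_1)=0$. The same holds for every even $\ell_0$ if $\varepsilon_1$ is symmetric given $X_1$.*

(c) *We have $\liminf\sigma_n>0$ for least squares if $\operatorname{var}(\varepsilon_1|X_1)$ is uniformly bounded away from zero. The same holds for every $\ell_0$ if the conditional law of $\varepsilon_1$ has uniformly bounded Fisher information for location.*

For $a>0$, condition (4.4) only asks that the smallest eigenvalue of $G_m/n$ stay away from zero with high probability. Given (4.2), it is enough that for some $\nu\le1$

$$\sup_n\sup_{\|d\|=1}P(|d^TX_1|\le t)\le Ct^\nu\quad(t>0),\qquad\limsup p/n<\nu; \tag{4.5}$$

see Lemma 8. If the projections $d^TX_1$ have uniformly bounded densities, one can take $\nu=1$. The coordinates of $X_1$ need not be independent, and $\|X_1\|$ need not concentrate.

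For $a=0$ and $\lambda>0$, condition (4.4) holds for uniformly sub-Gaussian regressors and any bounded ratio $p/n$ [Vershynin (2018), Section 4.6]. This covers logistic regression with a ridge penalty, whether or not the logistic model is correct.

The conditions admit leverage points. The $i$th diagonal element of the hat matrix is at least

$$\|X_i\|^2\Big/\Big(\|X_i\|^2+\sum_{j\ne i}(X_i^TX_j)^2/\|X_i\|^2\Big).$$

By (4.2) and Chebyshev's inequality, the sum is $O_P(n)$ uniformly in $i$. So the largest leverage tends to one if $\max\|X_i\|^2/n\to\infty$. An example is a standard normal vector multiplied by an independent exponential variable, with $p/n\to\gamma\in(0,1)$. This design satisfies the first part of (4.2), and it satisfies (4.5) for every $\nu\in(\gamma,1)$. On the other hand, (4.2) excludes very sparse regressors, and it prevents a single observation from dominating the contrast.

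## 5. Proofs.

The letter $C$ denotes a constant that may change from line to line. We use the Efron–Stein inequality in the form $\operatorname{var}W\le\sum_iE(W-W_i)^2$, where $W_i$ is any function of the observations other than $Z_i$. For this inequality, and for the symmetrization, contraction and bounded difference inequalities, see Boucheron, Lugosi and Massart (2013).

LEMMA 1. *Let $T_m$ be symmetric and square integrable. If $S,S'$ are $m$-sets with $|S\setminus S'|=j$, then $\operatorname{cov}(T(S),T(S'))=\sum_rv_re_j(r)$. Moreover,*

$$|e_j(r)-e_{j'}(r)|\le\frac{|j-j'|}{\max(j,j')},\qquad 0\le j\ne j'\le m. \tag{5.1}$$

PROOF. Write $T(S)=ET_m+\sum_{\varnothing\ne A\subset S}h_{|A|}(Z_A)$ with orthogonal terms, so that $v_r=\binom mrEh_r^2$. The set $S\cap S'$ has $\binom{m-j}r=\binom mre_j(r)$ subsets of size $r$. This gives the covariance, and hence (1.3).

The differences $e_j(r)-e_{j+1}(r)=\binom{m-j-1}{r-1}/\binom mr$ are nonnegative and nonincreasing in $j$. For $j<j'$, their average between $j$ and $j'$ is therefore at most their average between $0$ and $j'$. The latter is at most $1/j'$. □

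PROOF OF THEOREM 1. (a) The discrete Chebyshev polynomials on $\{0,\dots,m\}$ are

$$H_d(r)=\sum_{j=0}^d(-1)^{d-j}\binom dj\binom{d+j}je_j(r),\qquad0\le d\le m.$$

They are the Hahn polynomials with both parameters zero, rewritten with the symmetry $H_d(m-r)=(-1)^dH_d(r)$. They are orthogonal for counting measure, $H_d(0)=1$, and

$$\sum_{r=0}^mH_d(r)^2=\frac{(m+d+1)!\,(m-d)!}{(2d+1)\,m!^2}=\frac1{\tau_d-\tau_{d+1}};$$

see Koekoek, Lesky and Swarttouw (2010), Section 9.5. Put $\tau=\tau_{K+1}$ and

$$H=\frac1{1-\tau}\sum_{d=0}^K(\tau_d-\tau_{d+1})H_d=\sum_{j=0}^Kw_je_j,$$

where $w_0$ is also defined by (2.1). Then $\sum_{j=0}^Kw_j=H(0)=1$ and $\sum_{r=0}^mH(r)^2=1/(1-\tau)$. Thus $H(r)^2\le\tau/(1-\tau)$ for $r\ge1$. By (1.3),

$$E\hat V=\sum_{r=1}^mv_r\big(1-H(r)\big).$$

Finally, $(1-u)/(1+u)\le e^{-2u}$ with $u=(2i-1)/(2m+1)$ gives

$$\tau=\prod_{i=1}^{K+1}\frac{m-i+1}{m+i}\le\exp\Big(-\frac{2(K+1)^2}{2m+1}\Big)\le e^{-K^2/m}.$$

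This proves (2.2).

(b) Let $\epsilon<\infty$ be the supremum in (2.3). We have $\operatorname{var}_xT_m=x^m(1-x^m)$. The function $E_xV$ is a polynomial of degree at most $m+K$, and it is $O(x^m)$ at zero. Hence $E_xV=x^m(1-R(x))$, where $R$ has degree at most $K$ and $|R(x)-x^m|\le\epsilon$ on $[0,1]$. This approximation problem was studied by Newman and Rivlin (1976). The following argument suffices here.

Substitute $x=\cos^2(\theta/2)$. Then $R$ becomes a trigonometric polynomial of degree at most $K$, and $x^m$ becomes $f(\theta)=Ee^{i\theta W}$. Let $\mathcal F_N$ be the Fejér operator, with multipliers $(1-|j|/N)_+$, and put $\mathcal V=2\mathcal F_{2K}-\mathcal F_K$. In the supremum norm, $\mathcal V$ has norm at most $3$. Its multipliers lie in $[0,1]$, equal $1$ for $|j|\le K$ and vanish for $|j|\ge2K$. Therefore

$$P(|W|\ge2K)\le(f-\mathcal Vf)(0)=\big((I-\mathcal V)(f-R)\big)(0)\le4\epsilon.$$

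If $K/\sqrt m$ stays bounded along a subsequence, the left side stays away from zero along it, by the central limit theorem. □

PROOF OF THEOREM 2. We may assume $\mu_m=0$ and $\zeta<1$. Put $L=\eta^{-1/4}$ and $\psi(t)=L\sin(t/L)$. In this proof the $v_r$ are the Hoeffding variances of the bounded statistic $\psi(T_m)$, and $R(j)=\sum_rv_re_j(r)$.

Apply (3.2) to $\psi$ and to products of two such functions, and use $|\psi(t)-t|\le|t|^3/L^2$ under the normal law. The resulting errors are $O(L^2\eta+L^{-2})$. Thus, by Lemma 1, the covariance matrix $\Sigma$ of each normal law in (3.2) satisfies

$$\Sigma_{ab}=R(|S_a\setminus S_b|)+O(\eta^{1/2}). \tag{5.2}$$

In particular $R(0)=\sigma_m^2+O(\eta^{1/2})$.

LEMMA 2. *For each $l$, with probability at least $1-C\zeta^{1/9}$,*

$$\big|\hat g_l-\big(R(0)-R(j_l)\big)\big|\le C\zeta^{1/9}.$$

PROOF. Put $g=R(0)-R(j_l)\ge0$. Let $(S_1,S_2)$ and $(S_3,S_4)$ be two independent resampled pairs, with differences $\Delta$ and $\Delta'$ as in (1.2). Write $n_{ab}=|S_a\setminus S_b|$. Given the four sets, the law of $(\Delta,\Delta')$ is within $C\eta$ of a centered normal law. By (5.2), its variances are $g+O(\eta^{1/2})$ and its covariance is

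$$\tfrac12\big(R(n_{13})+R(n_{24})-R(n_{14})-R(n_{23})\big)+O(\eta^{1/2}).$$

Each of these four counts is hypergeometric, with mean $Km/n\ge2K/3$ and variance at most $K$. By (5.1), $E|R(n_{ab})-R(\lceil Km/n\rceil)|\le CK^{-1/2}$. So the expected absolute value of the covariance is $O(\zeta)$.

Let $f$ be a function on $\mathbf R$ whose derivatives of orders $0$ to $3$ are bounded by one. Put $\bar f=\int f\,dN(0,g)$. A normal expectation of a function with bounded second derivatives is a Lipschitz function of the covariance matrix. Hence

$$Ef(\Delta)=\bar f+O(\zeta),\qquad Ef(\Delta)f(\Delta')=\bar f^{\,2}+O(\zeta).$$

The average $\hat f$ of $f$ over the $B$ resampled differences therefore satisfies

$$E(\hat f-\bar f)^2\le C\zeta. \tag{5.3}$$

Put $y=\sqrt g\,\Phi^{-1}(3/4)$ and $h=\zeta^{1/9}$. Take $0\le f\le1$ with $f(t)=1$ for $|t|\le y+h$, with $f(t)=0$ for $|t|\ge y+2h$, and with three derivatives bounded by $Ch^{-3}$. Since $g\le C$, we have $\bar f\ge1/2+h/C$. Apply (5.3) to $h^3f/C$. Chebyshev's inequality gives

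$$P(\hat m_l>y+2h)\le P(\hat f\le1/2)\le C\zeta h^{-8}=Ch.$$

If $y>2h$, a function that falls from $1$ to $0$ between $|t|=y-2h$ and $|t|=y-h$ gives the same bound for $P(\hat m_l<y-2h)$. If $y\le2h$, that event is empty. □

LEMMA 3. *We have $|Q|\le2\cdot4^{-\sqrt{ks}}$ on $[0,\xi]$ and $\sum_l|q_l|\le9^k$. For $1\le l\le k$ and all $r$,*

$$|e_{j_l}(r)-\xi^{lr}|\le3\sqrt{k/K}.$$

PROOF. With $u=s/k$,

$$\mathcal C_k(2/\xi-1)\ge\mathcal C_k(1+2u)\ge\tfrac12(1+\sqrt u)^{2k}\ge\tfrac12\,4^{k\sqrt u}.$$

This gives the first bound. All zeros of $Q$ are positive, so its coefficients alternate in sign. Thus $\sum|q_l|=|Q(-1)|\le(2+4/\xi)^k\le9^k$.

Next, $e_j(r)$ is the probability that a random $j$-subset of $\{1,\dots,m\}$ avoids a given $r$-set. If $J$ is binomial with parameters $m$ and $1-\xi^l$, it follows that $Ee_J(r)=\xi^{lr}$. By (5.1), the difference in question is at most $E|J-j_l|/j_l\le2j_l^{-1/2}$. Finally $j_l\ge K/(2k)$. □

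Since $Q(1)=1$, Lemmas 2 and 3 show that, with probability at least $1-Ck\zeta^{1/9}$,

$$\sum_{l=1}^kq_l\hat g_l=\sum_{r=1}^mv_r\big(1-Q(\xi^r)\big)+O\big(9^k(\zeta^{1/9}+\sqrt k\,\zeta)\big).$$

All the points $\xi^r$ lie in $[0,\xi]$, the $v_r$ are nonnegative, and $\sum v_r=\sigma_m^2+O(\zeta)$. This proves (3.3).

Under (3.5) we have $K\ge\sqrt n$ for large $n$, so $k=o(\log(1/\zeta))$. Thus $\hat\sigma^2-\sigma_m^2\to0$ in probability. Part (b) now follows from (3.4) and from (3.2) with $m=n$. □

PROOF OF THEOREM 3. Put $U=(T(S_a)-ET_m)_{a\le4}$. Number the at most $4m$ observations involved, and let $\mathcal A_i$ be generated by the first $i$ of them. Then $U$ is the sum of the martingale differences $U_i=E(D_iU|\mathcal A_i)$. Put $V_i=E(U_iU_i^T|\mathcal A_{i-1})$.

Replace the $U_i$ one at a time, starting with the last, by independent $N(0,EV_i)$ vectors. Taylor's formula gives

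$$d_3\big(\mathscr L(U),N(0,\operatorname{cov}U)\big)\le C\sum_i\big(E\|V_i-EV_i\|+E\|U_i\|^3\big). \tag{5.4}$$

By Jensen's inequality, $E\|U_i\|^3\le C\|D_1T_m\|_3^3$.

Fix $i$ and a unit vector $t\in\mathbf R^4$. Regard $g=t^TU_i$ as a function of $Z_i$, that is, as a random element of $L^2(P)$. Write $\langle\cdot,\cdot\rangle$ and $|\cdot|_P$ for the inner product and norm of this space. Then $t^TV_it=|g|_P^2$. For $j<i$,

$$|g|_P^2-|E_jg|_P^2=2\langle E_jg,D_jg\rangle+|D_jg|_P^2,\qquad D_jg=E(t^TD_iD_jU|\mathcal A_i).$$

Let $\rho_{ij}$ be the operator norm of $D_jg$ as a kernel in $(Z_i,Z_j)$. Since $E_jg$ does not depend on $Z_j$,

$$E_j\langle E_jg,D_jg\rangle^2\le|E_jg|_P^2\,\rho_{ij}^2.$$

Convexity of norms and symmetry of $T_m$ give

$$\|\rho_{ij}\|_4\le2\|\rho\|_4,\qquad\big\||E_jg|_P\big\|_4\le2\|D_1T_m\|_4,\qquad\big\||D_jg|_P^2\big\|_2\le4\big\|E_1(D_1D_2T_m)^2\big\|_2.$$

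By the Efron–Stein and Cauchy–Schwarz inequalities,

$$\operatorname{var}(t^TV_it)\le Cm\Big(\|D_1T_m\|_4^2\|\rho\|_4^2+\big\|E_1(D_1D_2T_m)^2\big\|_2^2\Big).$$

Polarization extends this bound to all entries of $V_i$. Insert it into (5.4). □

PROOF OF THEOREM 4. Put $\ell_i(t)=\ell(Y_i,X_i^T\beta+t)$. We first treat a slightly regularized estimate. Let $b_S$ minimize

$$L_S(b)=\sum_{i\in S}\ell_i(X_i^Tb)+\tfrac12(\lambda n+1)\|b\|^2,$$

and put $\tilde T(S)=\sqrt n\,c^Tb_S$. Since $\|b_S\|\le\|\sum_SX_i\ell_i'(0)\|$, all moments of $\tilde T(S)$ grow at most polynomially in $n$.

Fix $S$ with $(1-\delta_1)n+1\le|S|\le n$. Let $\mathbf X$ be its design matrix, and define

$$\|v\|_*^2=\|\mathbf Xv\|^2+n\|v\|^2.$$

We work on the event that the inequality in (4.4) holds for $S$. From Lemma 5(b) on, we require it also for every $S\setminus\{i\}$. This event depends only on the observations in $S$. Its complement has probability $O(n^{-D})$ for every $D$, and so it contributes negligibly to moments of $\tilde T$ and of its differences.

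We write $W\prec a_n$, or $W=O_\prec(a_n)$, if on this event $\|W\|_q\le C_{q,\epsilon}n^\epsilon a_n$ for all $q$ and $\epsilon>0$. Such bounds are preserved under products, and under maxima over $n$ terms that satisfy them uniformly. We call $W$ *moment bounded* if $\|W\|_q\le C_q$ on this event for all $q$. The $\ell^q$ norm of a vector is written $|\cdot|_q$.

Let $M$ be the inverse of any Hessian of $L_S$, or of an average of Hessians. By (4.4),

$$\|My\|_*\le Cn^{-1/2}\|y\|,\qquad\|M\mathbf X^Tw\|_*\le C\|w\|\qquad\text{for all }y,w. \tag{5.5}$$

In particular $\|b_S\|\le Cn^{-1}\|\sum_SX_i\ell_i'(0)\|$. This is moment bounded. Indeed, (4.2) shows that $\|EX_i\ell_i'(0)\|\le C$ and that $\|X_i\|/\sqrt n$ is moment bounded, and the Marcinkiewicz–Zygmund inequality applies to the centered sum.

From now on $b=b_S$, the matrix $M$ is the inverse Hessian at $b$, and $u=nMc$. Thus $\|u\|\le C$ and $\|\mathbf Xu\|\le C\sqrt n$.

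Let $\Gamma$ be the inverse of the map $\nabla L_S$. Then $\Gamma(0)=b$, and $D\Gamma(y)=M(y)$ is the inverse Hessian at $\Gamma(y)$. Since $\Gamma$ is the gradient of the convex conjugate of $L_S$, the form $v_0^TD^j\Gamma(y)[v_1,\dots,v_j]$ is symmetric in $v_0,\dots,v_j$.

Let $z_1,z_2$ be two further independent observations. Denote their regressors by $x_1,x_2$ and their losses by $\ell_{(1)},\ell_{(2)}$. Call a random vector $v$ *flat* if $\|v\|\prec\sqrt n$ and $|\mathbf XMv|_\infty\prec n^{-1/2}$. By (5.5), $\|MX_i\|\le Cn^{-1/2}$ for $i\in S$. Hence (4.2) and independence show that

$$\sqrt n\,X_i^TMx_1\ \text{ is moment bounded}. \tag{5.6}$$

So $x_1$ and $x_2$ are flat.

LEMMA 4. *Let $\Theta\prec1$ and let $v_0,\dots,v_4$ be flat. Uniformly over $y=t_1x_1+t_2x_2$ with $|t_1|,|t_2|\le\Theta$,*

$$\big\|D^j\Gamma(y)[v_1,\dots,v_j]\big\|_*\prec n^{-(j-1)/2},\qquad1\le j\le3, \tag{5.7}$$

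$$v_0^TD^j\Gamma(y)[v_1,\dots,v_j]\prec n^{-(j-1)/2},\qquad1\le j\le4. \tag{5.8}$$

PROOF. We have $\nabla L_S(b+My)=y+\mathbf X^Tw$ with $|w_i|\le C(X_i^TMy)^2$. Hence $\|w\|\le C|\mathbf XMy|_\infty\|\mathbf XMy\|\prec n^{-1/2}$. By (5.5), $\|\Gamma(y)-b-My\|_*\prec n^{-1/2}$, and therefore $|\mathbf X(\Gamma(y)-b)|_\infty\prec n^{-1/2}$.

Now $M(y)-M=-M(y)\mathbf X^T\operatorname{diag}(d)\mathbf XM$, where $d$ is the vector of changes in the $\ell_i''$. Since $|d|_\infty\prec n^{-1/2}$, we get $\|(M(y)-M)v\|_*\prec n^{-1/2}$ for flat $v$. Thus $h=\mathbf XM(y)v$ satisfies

$$\|h\|\prec1,\qquad|h|_\infty\prec n^{-1/2}. \tag{5.9}$$

The case $j=1$ of (5.7) is contained in (5.5). For $j\ge2$, differentiate $\nabla L_S(\Gamma(y))=y$ to obtain

$$D^j\Gamma[v_1,\dots,v_j]=-M(y)\mathbf X^T\sum_\pi\ell^{(|\pi|+1)}\prod_{A\in\pi}\mathbf XD^{|A|}\Gamma[v_A]. \tag{5.10}$$

Here $\pi$ runs over the partitions of $\{1,\dots,j\}$ with at least two blocks. Products are taken coordinatewise, and $\ell^{(r)}$ is the bounded vector with entries $\ell_i^{(r)}(X_i^T\Gamma(y))$.

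For $j\le3$, bound the factor of a largest block in Euclidean norm. The other blocks are singletons, and (5.9) bounds their factors in maximum norm. This proves (5.7) by induction, and (5.8) follows for $j\le3$.

For $j=4$, multiply (5.10) by $v_0^T$. This adds one more factor of the type (5.9). At most two factors in each term come from blocks that are not singletons. Apply the Cauchy–Schwarz inequality to two factors that include these, and use the maximum norm for the others. Each term is $O_\prec(n^{-3/2})$. □

LEMMA 5. (a) *We have $b_{S\cup z_1}=\Gamma(\theta_1x_1)$, where $\theta_1$ is moment bounded and*

$$\theta_1+\ell_{(1)}'\big(x_1^Tb+\theta_1x_1^TMx_1\big)\prec n^{-1/2}. \tag{5.11}$$

*The variable $\kappa=\sum_{i\in S}\ell_i'''(X_i^Tb)(X_i^Tu)(X_i^TMx_1)^2$ is moment bounded, and*

$$\sqrt n\,\big(\tilde T(S\cup z_1)-\tilde T(S)\big)=\theta_1u^Tx_1-\tfrac12\theta_1^2\kappa+O_\prec(n^{-1/2}). \tag{5.12}$$

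(b) *For $i\in S$, the variable $X_i^Tu$ is moment bounded. In particular, $\sqrt n\,c$ is flat.*

PROOF. (a) The first order condition says that $\theta_1$ is the zero of

$$\chi(t)=t+\ell_{(1)}'\big(x_1^T\Gamma(tx_1)\big).$$

Since $\chi'\ge1$, we have $|\theta_1|\le|\ell_{(1)}'(x_1^Tb)|$, which is moment bounded. Lemma 4 gives (5.11). Next,

$$|\kappa|\le C\|\mathbf Xu\|\,|\mathbf XMx_1|_4^2\le C\Big(n^{-1}\sum_{i\in S}(\sqrt n\,X_i^TMx_1)^4\Big)^{1/2},$$

so $\kappa$ is moment bounded by (5.6). By (5.10) with $j=2$ and (5.7) with $j=3$, uniformly in $|t|\le|\theta_1|$,

$$n\,c^TM(tx_1)x_1=u^Tx_1-t\kappa+O_\prec(n^{-1/2}). \tag{5.13}$$

Integration from $0$ to $\theta_1$ gives (5.12).

(b) The Hessian of $L_{S\cup z_1}$ at its minimizer is $H=M(\theta_1x_1)^{-1}+\ell_{(1)}''x_1x_1^T$. The Sherman–Morrison formula gives $|c^TH^{-1}x_1|\le|c^TM(\theta_1x_1)x_1|$. By (5.13), $nc^TH^{-1}x_1$ is moment bounded. Apply this with $S\setminus\{i\}$ and $Z_i$ in place of $S$ and $z_1$. □

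LEMMA 6. *Put*

$$\Lambda(z_1,z_2)=\tilde T(S\cup z_1\cup z_2)-\tilde T(S\cup z_1)-\tilde T(S\cup z_2)+\tilde T(S).$$

*Then $\Lambda\prec n^{-1}$, and the operator norm of this kernel on $L^2(P)$ is $O_\prec(n^{-3/2})$.*

PROOF. Define $\theta_2$ for $z_2$ as $\theta_1$ was defined for $z_1$. By the first order condition,

$$b_{S\cup z_1\cup z_2}=\Gamma(\omega_1x_1+\omega_2x_2),\qquad\omega_a=-\ell_{(a)}'\big(x_a^Tb_{S\cup z_1\cup z_2}\big).$$

Strong convexity gives $\|b_{S\cup z_1\cup z_2}-b\|\le Cn^{-1}\sum_a\|x_a\|\,|\ell_{(a)}'(x_a^Tb)|\prec n^{-1/2}$. Hence $\omega_1,\omega_2\prec1$. We use Lemma 4 on a square that contains all these points. Put

$$F(t_1,t_2)=\sqrt n\,c^T\Gamma(t_1x_1+t_2x_2),\qquad f(t_1,t_2)=x_1^T\Gamma(t_1x_1+t_2x_2).$$

Subscripts on $F$ and $f$ denote partial derivatives. By (5.8), all their derivatives of order $j$, $1\le j\le4$, are $O_\prec(n^{-(j-1)/2})$.

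At the origin one gains a factor $n^{-1/2}$ if $j\le3$ and one of $x_1,x_2$ occurs exactly once among the $j+1$ directions. To see this, move that vector into the position of $v_0$. It is independent of the vector by which it is multiplied, and that vector has Euclidean norm $O_\prec(n^{-j/2})$ by (5.7). Now use (4.2).

This remark applies to $F_1,F_2,F_{12},F_{112},F_{122},f_2,f_{12}$ and $f_{22}$. Put $\varrho=x_1^TMx_2$, so that $\varrho\prec n^{-1/2}$. Taylor's formula gives, uniformly on the square,

$$f_2=\varrho+O_\prec(n^{-1}),\qquad F_1,F_2\prec n^{-1/2},\qquad F_{12}=F_{12}(0,0)+O_\prec(n^{-3/2})\prec n^{-1}. \tag{5.14}$$

By (5.10), $F_{12}(0,0)=x_1^TAx_2$ with

$$A=-n^{-1/2}M\mathbf X^T\operatorname{diag}\big(\ell_i'''(X_i^Tb)\,X_i^Tu\big)\mathbf XM.$$

By (5.5) and Lemma 5(b), $\|A\|\prec n^{-3/2}$.

The function $\chi$ of Lemma 5 satisfies $\chi'\ge1$ and $\chi''\prec1$. The equation for $\omega_1$ and (5.14) give

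$$\chi(\omega_1)=\ell_{(1)}'\big(f(\omega_1,0)\big)-\ell_{(1)}'\big(f(\omega_1,\omega_2)\big)=-\ell_{(1)}''\big(f(\omega_1,0)\big)\omega_2\varrho+O_\prec(n^{-1}).$$

So $\omega_1-\theta_1\prec n^{-1/2}$, and likewise $\omega_2-\theta_2\prec n^{-1/2}$. Substituting these bounds back, we find

$$\omega_1-\theta_1=-\alpha_1\theta_2\varrho+O_\prec(n^{-1}),\qquad\alpha_1=\ell_{(1)}''\big(f(\theta_1,0)\big)/\chi'(\theta_1).$$

Here $\alpha_1$ is bounded and does not depend on $z_2$. The same holds with the indices exchanged.

Split $\Lambda$ into $F(\omega_1,\omega_2)-F(\theta_1,\theta_2)$ and $\int_0^{\theta_1}\int_0^{\theta_2}F_{12}$. The preceding estimates give

$$\Lambda=-\big(F_1(\theta_1,0)\alpha_1\theta_2+F_2(0,\theta_2)\alpha_2\theta_1\big)\,x_1^TMx_2+\theta_1\theta_2\,x_1^TAx_2+O_\prec(n^{-3/2}). \tag{5.15}$$

Thus $\Lambda\prec n^{-1}$.

Given the observations in $S$, each of the three main terms has the form $\phi_1(z_1)\,x_1^T\tilde Ax_2\,\phi_2(z_2)$, with $\phi_a\prec1$ and $\|\tilde A\|\prec n^{-3/2}$. For $g\in L^2(P)$, Hölder's inequality and (4.2) give

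$$\Big\|\int g\,\phi_a\,x\,dP\Big\|\le C\|g\|_{L^2(P)}\|\phi_a\|_{L^4(P)}.$$

So each of these kernels has operator norm $O_\prec(n^{-3/2})$. The operator norm of the remainder is at most its $L^2(P\otimes P)$ norm, which is of the same order. □

LEMMA 7. *The variances of $\tilde T_m$, $(1-\delta_1/2)n\le m\le n$, are bounded. If $m/n\to1$, then $\operatorname{var}(\tilde T_n-\tilde T_m)\to0$.*

PROOF. Let $\varphi_S$ denote the left side of (5.12). It is moment bounded, so the first claim follows from the Efron–Stein inequality. Take $S\subset\bar S$ with $|S|=m-1$ and $|\bar S|=n-1$. The same inequality gives

$$\operatorname{var}(\tilde T_n-\tilde T_m)\le E(\varphi_{\bar S}-\varphi_S)^2+C(n-m)/n.$$

By the moment bounds, it is enough to prove $\varphi_{\bar S}-\varphi_S=o_P(1)$. Quantities belonging to $\bar S$ carry a bar, and $\|\cdot\|_*$ now refers to $\bar S$.

The observations in $\bar S\setminus S$ are independent of $b$. So (5.5) gives

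$$\|\bar b-b\|_*^2\le C\sum_{i\in\bar S\setminus S}\ell_i'(X_i^Tb)^2=o_P(n).$$

For $r=2,3$ consider the vectors with entries

$$d_i^{(r)}=\ell_i^{(r)}(X_i^T\bar b)-\ell_i^{(r)}(X_i^Tb)\,I(i\in S),\qquad i\in\bar S.$$

Their entries are bounded and $\|d^{(r)}\|^2=o_P(n)$. Hence $|d^{(r)}|_4=o_P(n^{1/4})$.

The four vectors $\bar{\mathbf X}u$, $\bar{\mathbf X}\bar u$, $\sqrt n\,\bar{\mathbf X}Mx_1$ and $\sqrt n\,\bar{\mathbf X}\bar Mx_1$ have $\ell^4$ norm $O_P(n^{1/4})$. This follows from (5.6) and Lemma 5(b), together with independence for the rows in $\bar S\setminus S$. Now

$$\bar M-M=-\bar M\bar{\mathbf X}^T\operatorname{diag}(d^{(2)})\bar{\mathbf X}M.$$

By (5.5) and Hölder's inequality,

$$\|\bar u-u\|_*=o_P(\sqrt n),\qquad\|(\bar M-M)x_1\|_*=o_P(1). \tag{5.16}$$

Since $x_1$ is independent of the sample $\bar S$ and $\|x_1\|=O_P(\sqrt n)$, the variables $x_1^T(\bar b-b)$, $x_1^T(\bar u-u)$ and $x_1^T(\bar M-M)x_1$ are $o_P(1)$. The left side of (5.11) has slope at least one in $\theta_1$, so $\bar\theta_1-\theta_1=o_P(1)$.

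Finally, write $\kappa$ as $n^{-1}$ times a sum over $\bar S$ of products of four factors: the third derivative times $I(i\in S)$, the factor $X_i^Tu$, and two copies of $\sqrt n\,X_i^TMx_1$. Replace the factors one at a time by their barred versions. For the first replacement use four $\ell^4$ norms. For each of the others use boundedness of the third derivative, (5.16) and two $\ell^4$ norms. Each change is $o_P(1)$. Now (5.12) completes the proof. □

We can now prove Theorem 4(a). Let $(1-\delta_1/2)n\le m\le n$. The operator $D_1D_2$ annihilates functions that do not depend on both $Z_1$ and $Z_2$. So $D_1D_2\tilde T_m=D_1D_2\Lambda$, with $S=\{3,\dots,m\}$. Centering a kernel in either argument does not increase its operator norm. Lemmas 5 and 6 therefore give

$$D_1\tilde T_m\prec n^{-1/2},\qquad D_1D_2\tilde T_m\prec n^{-1},\qquad\rho\prec n^{-3/2}.$$

By Theorem 3, condition (3.2) holds for $\tilde T$ with $\eta=O(n^{-1/2+\epsilon})$, uniformly in $m$.

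On the event in (4.4), the objective in (4.1) has Hessian at least $c_0nI$, and its gradient at $\beta+b_S$ is $-b_S$. Hence

$$\big|T(S)-\sqrt n\,c^T\beta-\tilde T(S)\big|\le\frac{\|b_S\|}{c_0\sqrt n}.$$

So (3.2) also holds for $T$, with an $\eta$ of the same order and with

$$\mu_m=\sqrt n\,c^T\beta+E\tilde T_m,\qquad\sigma_m^2=\operatorname{var}\tilde T_m.$$

Lemma 7 gives boundedness of $\sigma_m$ and (3.4). Part (a) follows from Theorem 2.

For (b), let $\mathbf X$ be the full design matrix. For least squares, $\tilde T_n=\sqrt n\,c^T(G_n+I)^{-1}\mathbf X^T\boldsymbol\varepsilon$, which has mean zero if $E(\varepsilon_1|X_1)=0$. For even $\ell_0$, the statistic $\tilde T_n$ is an odd function of $\boldsymbol\varepsilon$.

For (c), consider least squares first. If $G_n\succeq I$, then

$$\operatorname{var}(\tilde T_n|\mathbf X)\ge C^{-1}n\,c^TG_n^{-1}c\ge\frac{n}{C\,c^TG_nc}.$$

Since $Ec^TG_nc\le Cn$, the claim follows.

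Under the Fisher information bound, replace each $Y_i$ by $Y_i+hc^TX_i/\sqrt n$. This changes the law of the sample by at most $C|h|$ in Hellinger distance, and hence in total variation. On the event in (4.4) it shifts $T_n$ by exactly $h$. For a small fixed $h\ne0$, this rules out $T_n-\mu_n\to0$ in probability along a subsequence. □

LEMMA 8. *If $a>0$, then* (4.2) *and* (4.5) *imply* (4.4).

PROOF. Choose $\delta>0$ with $p\le\nu(1-4\delta)n$ for large $n$, and let $(1-\delta)n\le m\le n$. Symmetrization and contraction give, for $R>0$,

$$E\sup_{\|d\|\le1}\sum_{i\le m}\min\big(|d^TX_i|/R,\,1\big)\le Cn/R.$$

Fix $R$ large. By the bounded difference inequality, outside an event of exponentially small probability, no vector $d$ in the unit ball has $|d^TX_i|>R$ for more than $\delta n$ indices.

Suppose in addition that $d^TG_md\le t^2\delta n$ for a unit vector $d$, where $t$ is a small constant. Then $|d^TX_i|>t$ for at most $\delta n$ indices. Take a $t$-net of the sphere with at most $(3/t)^p$ points, and let $d'$ be a net point nearest to $d$. Then $|d'^TX_i|\le(1+R)t$ for at least $(1-3\delta)n$ indices. By (4.5), the probability that this happens for some net point is at most

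$$(3/t)^p\,2^n\,(Ct^\nu)^{(1-3\delta)n}\le(Ct^{\nu\delta})^n.$$

This is exponentially small if $t$ is small enough. Thus $G_m\succeq t^2\delta nI$ outside an event of exponentially small probability, and (4.4) follows. □
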